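# The Minimum Write Energy of Macrospin MRAM Cells over All Current Waveforms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Write-energy optimization for magnetic random-access memory (MRAM) usually starts from rectangular pulses and an approximate error formula that decays exponentially with energy. We remove both restrictions for the standard stochastic macrospin model of a perpendicular cell with thermal stability factor $\Delta$. Over all open-loop current waveforms, we determine the least normalized Joule energy that gives error probability $e^{-L}$ at the end of the write, up to a factor $1+o(1)$ as $L/\log(2\Delta)\to\infty$. It is $2L$ up to $L=8\Delta$ and then crosses over to $L^2/(16\Delta)$. For $\Delta\to\infty$ and a latency limit $\delta=o(\Delta)$ with $\delta-E/4\to\infty$, we also find the prefactor: the least error probability with energy $E$ is asymptotic to $\frac12\left(1-\exp(-\Delta e^{-1-E/2})\right)$. An explicit pulse attains it, and write-verify cannot improve it under a hard energy budget. Finally, for every fixed device modeled by a nondegenerate diffusion on a compact manifold, with open-loop controls that enter the drift linearly and are charged quadratically, the error probability of a write lasting at least unit time is at least $\exp(-C(1+\sqrt E))$.

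## I. Introduction

An MRAM cell is written by passing a spin-polarized current through a nanomagnet. Thermal noise makes the outcome random, so reliability has to be bought with Joule energy. The rate of exchange between the two is the basic quantity behind the design of low-energy writes.

This rate is usually taken from the small-angle formula of Butler et al. [3], [4]. Starting from that formula, Kim et al. [1] showed that the best rectangular pulse has twice the critical current and an error probability proportional to $e^{-E/2}$, where $E$ is the normalized energy. They then distributed energy among the bits of a word by iterative water-filling, which reduces the mean squared error (MSE) exponentially in the word length.

However, this analysis does not say how little energy a cell actually needs. The formula is a linearization, so its optimum is not a bound on the underlying dynamics. Also, a driver can apply ramps, bursts, oscillating currents, or long weak currents that exploit thermal activation.

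In this paper, we optimize over *all* waveforms in the nonlinear stochastic model from which the formula was derived. The old data are random, and errors are counted at the end of the write.

- We determine the minimum open-loop energy for error probability $e^{-L}$, to first order as $L/\log(2\Delta)\to\infty$ and uniformly in $\Delta\ge1$ (Theorem 4). The exponent $E/2$ is optimal up to $E=16\Delta$. Beyond that point it is unattainable, and for fixed $\Delta$ the optimal exponent approaches $4\sqrt{\Delta E}$.
- We prove a non-asymptotic lower bound under a latency limit, which also covers write-verify with a hard energy budget (Theorem 6). For large $\Delta$, and latency $o(\Delta)$ that leaves room for the pulse, the bound is attained including its prefactor. This also gives the asymptotic global optimum of the word problem of [1] over all waveforms (Corollary 8).
- We show that the square-root barrier is not peculiar to this cell. It holds for every fixed nondegenerate diffusion on a compact manifold whose drift is linear in quadratically charged open-loop controls (Theorem 13).

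The main difficulty is the converse. A write can fail because the magnetization lingers at the old pole, or because it switches and is carried back by noise. We show that a stretch of high mean-square current spends its energy inefficiently against the first failure. A stretch of low mean-square current contains a moment at which the second failure is cheap. The two estimates meet exactly at the optimal waveform.

The closest earlier work is that of Dunn and Kamenev [5]. They showed that, without noise during the pulse, Joule heat is minimized by twice the local critical current. They also estimated the duration needed for a given switching probability from the thermal initial state. The falling edge of our pulse in Theorem 6 is their solution. Optimal control of the noiseless dynamics has also been carried out for spin-orbit torque [6], and error rates of given pulses have been computed from the Fokker–Planck equation [3], [7], [8]. Bounds and optimal protocols for finite-time erasure [10]–[12] concern work or heat in the memory element, which is a different cost from the Joule energy of the drive. The geometric third law of [13] is analogous to the volume estimate in our proof of Theorem 13. Our changes of measure follow large deviation theory [14] and fluctuation-response inequalities [15]. To our knowledge, the optimum over all waveforms in the noisy nonlinear model was not known.

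The remaining sections are arranged as follows. Section II describes the model and Section III defines the metrics. Section IV states the optimal trade-offs. Section V develops the converse and treats general devices. Section VI evaluates the bounds, and Section VII concludes.

## II. Stochastic Model of MRAM Writes

### A. Macrospin Dynamics

The magnetization of the free layer is a point on the unit sphere. Let $z\in[-1,1]$ be its component along the easy axis, and put $S=1-z^2=|\nabla z|^2$. As in [1], the current $i(t)$ is measured in units of the critical current and time in units of the relaxation time. We assume $\Delta\ge1$. Logarithms are natural, and $\varphi(x)=1-e^{-x}$.

Precession about the axis does not affect $z$. Apart from it, the magnetization is the diffusion with generator $\frac1{2\Delta}\nabla^2+(z-i(t))\nabla z\cdot\nabla$. Thus

$$dz=\left[S(z-i)-\frac z\Delta\right]dt+\sqrt{S/\Delta}\,dW.\tag{1}$$

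The density of $z_t$ solves the Fokker–Planck equation $\rho_t=\partial_z[S((i-z)\rho+\rho_z/(2\Delta))]$ of [2] and [3, Eq. (3.9)]. We work with the tail function $F(t,z)=\Pr(z_t>z)$, which satisfies

$$F_t=\mathcal AF:=S\left[(i-z)F_z+\frac{F_{zz}}{2\Delta}\right].\tag{2}$$

With no current, the equilibrium law is $\mu(dz)=e^{-\Delta S}dz/Z$. Here $\Delta Z\ge\varphi(\Delta)$, and $\Delta Z\to1$ as $\Delta\to\infty$.

### B. Small-Angle Approximation

The formula of [3] linearizes (1) at $z=1$ and extrapolates to the equator. For a rectangular pulse $(i,t)$ and random data, it leads to the proxy $\frac{\pi^2\Delta}{8}e^{-2(i-1)t}$ of [1]. Under the constraint $i^2t=E$, the proxy is minimized at $i=2$. None of our proofs uses this approximation.

## III. Metrics for Write Waveforms

By symmetry, let the value to be written be $z<0$. The old value is uniformly random, so $z_0$ has law $\mu$.

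**Definition 1 (Energy and Latency).** A *waveform* is any real function $i\in L^2[0,T]$ with $T<\infty$. Its energy is $\int_0^Ti^2dt$ and its latency is $T$.

**Definition 2 (Error Probability).** The error probability is $p=\Pr(z_T>0)$. We write $\mathsf E^*(L)$ for the infimum of the energy over waveforms with $p\le e^{-L}$.

**Definition 3 (Write-Verify).** A *write-verify scheme* reads the sign of $z_t$ finitely many times, free of charge. It chooses the current, the next read time and the end time from the outcomes so far. Its energy and latency are their maxima over all outcomes.

A waveform is a scheme with no reads. For a $B$-bit binary word with uniformly random old and new data, the cells have independent, zero-mean errors. Hence $\mathsf{MSE}=\sum_{b=0}^{B-1}4^bp_b$, as in [1]. The energy of the word is the sum over its cells, and the latency is the maximum.

## IV. Optimal Write Waveforms

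### A. Single-Bit Write without a Latency Constraint

Define

$$\Phi(L)=\begin{cases}2L,&L\le8\Delta;\\ \Delta\left(a^2+2a+8+2\log(a-1)\right),\quad a=\frac L{4\Delta},&L>8\Delta.\end{cases}$$

Equivalently, $\Phi(0)=0$ and $\Phi'(x)=\frac{a^2}{2(a-1)}$ with $a=\max\{2,\frac x{4\Delta}\}$. The function $\Phi$ is convex and $\Phi'(x)/x$ is nonincreasing. Consequently, for $\lambda\ge1$,

$$\Phi(L)\ge\max\left\{2L,\frac{L^2}{16\Delta}\right\},\qquad L\Phi'(L)\le2\Phi(L),\qquad\Phi(\lambda L)\le\lambda^2\Phi(L).\tag{3}$$

**Theorem 4.** As $L/\log(2\Delta)\to\infty$, uniformly in $\Delta\ge1$,

$$\mathsf E^*(L)=(1+o(1))\,\Phi(L).$$

In particular, for fixed $\Delta$, the least error probability of waveforms with energy $E$ is $\exp\left(-(4+o(1))\sqrt{\Delta E}\right)$ as $E\to\infty$.

*Proof:* The lower bound is proved in Section V and the upper bound in Appendix C. ∎

The formula has a simple reading. A current $a$ empties the old pole at rate $2(a-1)$, which costs $\frac{a^2}{2(a-1)}$ per unit of error exponent. Under the same current, noise refills the pole at a rate of about $e^{-4a\Delta}$. The optimal waveform therefore holds $i=2$ until time $4\Delta$ and then follows the ramp $i=1+e^{(t-4\Delta)/(2\Delta)}$. It ends with a short, strong pulse of negligible energy.

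**Remark 5.** A waveform may end with an idle period, so the lower bound also applies to any later read. The upper bound concerns the end of the write. Thermal activation erases error probabilities below about $e^{-\Delta}$ once the current is removed. A cell with $\Delta=60$ therefore operates on the first branch of $\Phi$, which we now examine more finely.

### B. Single-Bit Write with a Latency Constraint

**Theorem 6.** (a) Every write-verify scheme with energy at most $E$ and latency at most $\delta$ satisfies

$$p\ge\frac1{2\Delta Z}\,\varphi\!\left(\Delta e^{-1-E/2-\delta/\Delta}\right).\tag{4}$$

(b) Let $\Delta\to\infty$, $\delta=o(\Delta)$ and $\delta-E/4\to\infty$. The least error probability of such schemes is

$$\left(\tfrac12+o(1)\right)\varphi\!\left(\Delta e^{-1-E/2}\right),\tag{5}$$

and it is attained asymptotically by waveforms with no reads.

*Proof:* The proof is given in Appendix B. ∎

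The optimal pulse rises as $2/(1+e^{-2(t-t')})$, stays near $2$, and falls as $2/\sqrt{1+e^{2(t-t'')}}$, with both tails truncated. The slow rise lets thermal noise do part of the work. Reads can lower the *average* energy [9], but in this regime they do not lower the worst-case energy.

**Proposition 7.** The rectangular pulse $i=2$ of duration $T$ satisfies

$$p\le\frac2Z\,e^{-(2-1/\Delta)T}+e^{-\Delta}.\tag{6}$$

*Proof:* The proof is given in Appendix C. ∎

### C. Multi-bit Word Write

**Corollary 8.** (a) Fix $B$. Let $\Delta\to\infty$, $E/B-2\log\Delta\to\infty$, $\delta=o(\Delta)$ and $\delta-E/(4B)\to\infty$. Over all choices of one waveform per bit position, with total energy at most $E$ and latency at most $\delta$,

$$\min\mathsf{MSE}=(1+o(1))\,\frac\Delta{2e}\,B\,2^{B-1}e^{-E/(2B)}.$$

(b) Without a latency constraint, as $B/\log(2\Delta)\to\infty$, the least energy for $\mathsf{MSE}\le1$ is $(1+o(1))\sum_{b<B}\Phi(b\log4)$.

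*Proof:* For (a), use (5) with $E_b=E/B+(4b-2B+2)\log2$. Conversely, an MSE tending to zero forces $p_b\to0$ for every $b$. Then (4) gives $p_b\ge(1-o(1))\frac\Delta{2e}e^{-E_b/2}$, and the AM–GM inequality gives the bound.

For (b), $p_b\le4^{-b}$ is necessary and $p_b\le4^{-b}/B$ is sufficient. Apply Theorem 4 to the positions $b\ge\eta B$. By (3) and the monotonicity of $\mathsf E^*$, the other positions contribute a fraction $O(\eta)$ of the sum. Let $\eta\to0$. ∎

The energies in (a) are the water-filling allocation of [1]. That allocation is thus asymptotically optimal over all waveforms, and the true optimal MSE is smaller than the proxy value by the factor $\pi^2e/4\approx6.7$. The energy in (b) is about $2B^2\log2$ when $B\log4\le8\Delta$. It becomes $B^3(\log2)^2/(12\Delta)$ when $B/\Delta\to\infty$.

## V. Converse for Arbitrary Waveforms

### A. Lower Bounds on the Tail Function

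The following four lemmas are proved in Appendix D. The first measures how fast the old pole can be emptied. Let $\Gamma(i)=\max_{0\le z\le1}2z(i-z)$. Since $2zi\le i^2/a+az^2$,

$$\Gamma(i)\le a-2+\frac{i^2}a\qquad\text{for every }a\ge2.\tag{7}$$

**Lemma 9 (Persistence).** If $q\ge1$ and $F(s,z)\ge cS^q$ on $[0,1]$, then for $t\ge s$,

$$F(t,0)\ge c\,\exp\left(-q\int_s^t\left(\Gamma(i)+\tfrac1\Delta\right)\right).$$

The second bound does not depend on the duration of the waveform.

**Lemma 10 (Equilibrium).** Let $y\in[0,1)$, $m=\mu((y,1])$ and $\sigma=\Delta\,\mathbb E_\mu S$. If energy $E$ has been spent by time $t$, then

$$F(t,y)\ge m\exp\left(-\frac{\sigma E}{4m}-\sqrt{\frac{\sigma E}m}\right).$$

For fixed $y$, Laplace's method gives $m\to\frac12$ and $\sigma\to1$ as $\Delta\to\infty$.

In the last two lemmas, $\eta\in(0,\frac12]$ is fixed, $a\ge2$, $N=a\Delta$, $y_\eta=\cos(\eta^2)$ and $\tau'=\eta^2/a$.

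**Lemma 11 (Smoothing).** There is $c_\eta>0$, depending only on $\eta$, such that for $z\in[0,1]$,

$$F(t+\tau',z)\ge c_\eta F(t,y_\eta)\,S^{1+\eta}\exp\left(-4\eta^2N-\frac{2\Delta}\eta\int_t^{t+\tau'}(1+i^2)\right).$$

**Lemma 12 (Reversal).** Let $N\ge N_0(\eta)$. Suppose that an interval $I$ of length $d\ge N^{3/4}/a$ satisfies $\int_Ii^2\le a^2d$. Then there is $t\in I$ with

$$F(t,z)\ge e^{-(4+6\eta)N}S^{1+\eta}\qquad\text{for all }z\in[0,1].$$

Lemma 12 is the key step. It holds whatever happened before $I$ and however the current is modulated inside $I$.

### B. Proof of the Lower Bound in Theorem 4

Consider a waveform with energy $E$ and $p\le e^{-L}$, where $L\to\infty$. If $L\le8\Delta$, then $\Delta\to\infty$, and Lemma 10 with $y=0$ gives $E\ge(2-o(1))L$.

Now assume $L>8\Delta$ and fix $\eta\le1/100$. Extend the waveform by zero to negative times, during which the cell is in equilibrium.

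*1) The end of the waveform splits into short blocks.* Put $h=\eta L$ and $x_j=(1-2\eta)L-jh$. Let $J\le1/\eta$ be the number of $j\ge1$ with $x_j\ge\max\{8\Delta,\eta L\}$. For $1\le j\le J$, set

$$a_j=\frac{x_j}{4\Delta},\qquad d_j=\frac h{2(a_j-1)},\qquad E_j=a_j^2d_j=h\Phi'(x_j).$$

On any interval with length at most $d_j$ and energy at most $E_j$, (7) gives

$$\int\left(\Gamma(i)+\tfrac1\Delta\right)\le(2a_j-2)d_j+\frac{d_j}\Delta\le h+4.\tag{8}$$

We claim that there are times $T=t_0>t_1>\dots>t_J$ such that $[t_j,t_{j-1}]$ has length at most $d_j$ and energy exactly $E_j$.

Suppose that $t_{j-1}$ has been found but $t_j$ does not exist. Then $I=[t_{j-1}-d_j,t_{j-1}]$ has energy less than $a_j^2d_j$. Lemma 12 applies to $I$ for large $L$, because $N=x_j/4\in[\eta L/4,L]$ and $a_jd_j\ge\eta L/2$. Apply Lemma 9 from the resulting time to $T$, using (8) on each block. This yields

$$L\le(1+\tfrac32\eta)x_j+(1+\eta)j(h+4)\le(1+\tfrac32\eta)(1-2\eta)L+O(1/\eta),$$

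which is false for large $L$. The claim follows.

By convexity and (3), the blocks carry energy

$$\sum_{j=1}^JE_j\ge\Phi(x_0)-\Phi(x_J)-h\Phi'(L)\ge(1-6\eta)\Phi(L)-\Phi(x_J).\tag{9}$$

If $8\Delta\le\eta L$, then $x_J<2\eta L$. Hence $\Phi(x_J)\le2\eta\Phi(L)$ and $E\ge(1-8\eta)\Phi(L)$.

*2) The energy before the blocks.* It remains to treat $8\Delta<L<8\Delta/\eta$, where again $\Delta\to\infty$. Here $x_J<8\Delta+h$, so

$$\Phi(x_J)\le2x_J+2\eta\Phi(L).\tag{10}$$

Let $E'$ be the energy spent before $t_J$. We show that $E'\ge2x_J-4\eta L$, and we may assume $E'\le2L$.

The mean of $i^2$ on $[t_J-\Delta^{3/2},t_J]$ tends to zero. This interval therefore contains a subinterval $[t,t+\tau']$, with $\tau'=\eta^2/2$, whose energy is at most $\tau'$. We combine three bounds:

- Lemma 10 at time $t$ with $y=y_\eta$. The exponent is half the energy spent before $t$, plus $o(L)$.
- Lemma 11 with $a=2$. The exponent is at most $3\eta\Delta+O_\eta(1)$.
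- Lemma 9 from $t+\tau'$ to $T$, using $\Gamma(i)\le i^2/2$ up to $t_J$ and (8) afterward. The term $1/\Delta$ contributes at most $\sqrt\Delta$ before $t_J$.

For large $L$ they give

$$L\le(1+\eta)\left(\tfrac12E'+Jh\right)+\eta L.$$

Since $Jh\le L-x_J$, we get $E'\ge2x_J-4\eta L$. Together with (9), (10) and $\Phi(L)\ge2L$, this gives $E\ge(1-10\eta)\Phi(L)$. Letting $\eta\to0$ completes the proof. ∎

### C. General Devices

One might hope to restore an exponential law by a different design. The next theorem rules this out for a broad class of models. The class includes any finite number of coupled macrospins driven by spin-transfer torque, spin-orbit torque, fields or anisotropy modulation. It requires that every control is charged and that the noise does not depend on the controls.

**Theorem 13.** Let $\mathcal M$ be a compact connected Riemannian manifold without boundary. Let $v_0,\dots,v_k$ be smooth vector fields and let $O\subset\mathcal M$ be nonempty and open. There is a constant $C$ with the following property. For every $T\ge1$, every initial law and all deterministic controls with $\sum_j\int_0^Ti_j^2\le E$, the diffusion $X$ with generator $\frac12\nabla^2+v_0+\sum_{j\ge1}i_j(t)v_j$ satisfies

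$$\Pr(X_T\in O)\ge\exp\left(-C(1+\sqrt E)\right).$$

*Proof:* The proof is given in Appendix E. ∎

Theorem 4 shows that the order $\sqrt E$ cannot be improved.

## VI. Numerical Results

Table I evaluates the closed-form expressions at $\Delta=60$ and $\delta=30$, using $\Delta Z\approx1.00855$. The first two energy columns are rigorous bounds, rounded outward.

**Table I. Normalized energy for a target error probability**

| $p$ | Necessary, by (4) | Sufficient, by (6) | Asymptotic law (5) | Proxy of [1] |
|---|---|---|---|---|
| $10^{-6}$ | 31.4 | 37.6 | 32.4 | 36.2 |
| $10^{-9}$ | 45.2 | 51.5 | 46.2 | 50.1 |
| $10^{-12}$ | 59.0 | 65.4 | 60.1 | 63.9 |
| $10^{-15}$ | 72.8 | 79.3 | 73.9 | 77.7 |

At $p=10^{-9}$, no waveform or write-verify scheme within this latency saves more than 13% of the worst-case energy of the rectangular pulse.

## VII. Conclusion

We determined the asymptotic energy–reliability function of the macrospin MRAM cell over all open-loop waveforms. For large $\Delta$ and latency $o(\Delta)$, we also found the exact prefactor and an optimal pulse. The exponential law behind water-filling is optimal up to energy $16\Delta$ and then gives way to a square-root law. Two questions remain open: the prefactor for longer latencies, and the optimum when the controller can observe the angle of the magnetization and not only its sign.

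## Appendix A: Standard Tools

*1) Change of measure.* Let $P$ and $Q$ be the path laws of two diffusions with the same initial law and noise, whose drifts differ by $v$. By Girsanov's theorem, $dQ/dP=\exp(M-\langle M\rangle/2)$, where $M$ is a $P$-martingale and $\langle M\rangle=\Delta\int|v|^2dt$. In Theorem 13, $\Delta$ is replaced by $1$. The relative entropy is $D(Q\|P)=\frac12\mathbb E_Q\langle M\rangle$.

By Pinsker's inequality, path laws depend continuously on $i\in L^2$. It therefore suffices to prove lower bounds for piecewise smooth waveforms.

By data processing, every event $A$ satisfies

$$P(A)\ge\exp\left(-\frac{D(Q\|P)+\log2}{Q(A)}\right).\tag{11}$$

If $\langle M\rangle\le K$, then $\mathbb E_P(dQ/dP)^r\le e^{r(r-1)K/2}$ for $r\ge1$. Hölder's inequality with $r=1+1/\eta$ then gives, for $0\le f\le1$ and $0<\eta\le1$,

$$\mathbb E_Pf\ge(\mathbb E_Qf)^{1+\eta}e^{-K/\eta}.\tag{12}$$

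*2) Comparison.* Call $G$ a supersolution if $G_t\ge\mathcal AG$, and a subsolution if $G_t\le\mathcal AG$. By the maximum principle, a supersolution on $[z_0,1]$ that dominates $F$ initially and at both endpoints dominates $F$ throughout.

Now let $G$ be a subsolution on $[0,1]$ with $G(t,1)=0$ and $G_z(t,0)=0$. If $G\le F$ initially, then $G\le F$ throughout. Indeed, a negative minimum of $e^{-t}(F-G)$ cannot occur initially, at $z=1$, or in the interior. It cannot occur at $z=0$ either, since $\partial_z(F-G)=-\rho<0$ there. The same argument applies to the tail function of a nonzero sub-probability law.

*3) Small noise.* Let $y_t$ solve $y'=(1-y^2)(y-i)$ with $y_0=z_0$, and let $K=\int_0^\tau(2+2|i|)$. The martingale in (1) has quadratic variation at most $\tau/\Delta$. Gronwall's inequality and the exponential martingale bound give

$$\Pr\left(|z_\tau-y_\tau|>e^K(\tau/\Delta+r)\right)\le2e^{-\Delta r^2/(2\tau)}.\tag{13}$$

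*4) Heat kernel.* We use the Cheeger–Yau comparison [16]. On the unit sphere, the kernel of $\frac12\nabla^2$ at time $t$ is at least $(2\pi t)^{-1}e^{-\mathrm{dist}^2/(2t)}$. On a compact connected manifold, it is at least $e^{-C/t}$ for $t\le1$.

## Appendix B: Proof of Theorem 6

### Part (a)

Follow the branch of the scheme on which every read reports $z>0$. On this branch the current is a fixed waveform. Let $F$ be the tail function of $z_t$ restricted to the event that all reads so far have reported $z>0$. It solves (2) between reads, a read does not change it on $[0,1]$, and $p\ge F(T,0)$.

For $z\in[0,1]$,

$$F(0,z)\ge\frac1Z\int_z^1ye^{-\Delta(1-y^2)}dy=\frac{\varphi(\Delta S)}{2\Delta Z}.$$

Define $u(t)\ge1$ by $u(0)=1$ and

$$\frac{u'}u=\max_{0\le z\le1}\left\{2zi-2z^2\left(1-\frac1u\right)\right\}+\frac1\Delta.$$

Put $k=\Delta/u$ and $G=\varphi(kS)$. Then

$$\frac{\mathcal AG-G_t}{kSe^{-kS}}=\frac{u'}u-2zi+2z^2\left(1-\frac1u\right)-\frac1\Delta\ge0.$$

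Since $G_z(t,0)=0$ and $G(t,1)=0$, comparison gives $p\ge\varphi(\Delta/u(T))/(2\Delta Z)$.

Finally, write $\xi=z(1-1/u)$. Then

$$\frac d{dt}\left(\log u+\frac1u\right)=\left(1-\frac1u\right)\frac{u'}u\le\max_\xi\{2\xi i-2\xi^2\}+\frac1\Delta=\frac{i^2}2+\frac1\Delta.$$

Hence $\log u(T)\le1+E/2+\delta/\Delta$, which proves (4). ∎

### Part (b)

The lower bound follows from (4) and the concavity of $\varphi$. If $E\le\log\Delta$, then (5) is $\frac12+o(1)$ and zero current suffices. Assume $E>\log\Delta$ and fix a small $\eta>0$.

*1) The falling edge.* Let $y'=-y(1-y^2)$, starting from $y_*=\sqrt{1-\eta}$. Apply $i=2y$ until $y=\eta$, and then apply $i=2\eta$ for unit time. The energy is at most $2\log(1/\eta)+4\eta^2$, and the duration depends only on $\eta$.

The noiseless trajectory from $y_*$ equals $y$ in the first stage. In the second stage, its distance from $2\eta$ grows at exponential rate at least $1-\eta^2$ while it is nonnegative, so it ends below zero. By (13), a cell starting at $z\le y_*$ fails with probability $e^{-\Omega_\eta(\Delta)}$.

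*2) The rising edge.* Before the falling edge, apply $i=2(1-1/u)$ on $[0,t_1]$, where $u=1+\eta e^{2t}$. Then $u'/u=i$, and the energy of this stage is $2[\log u+1/u]_0^{t_1}$. Choose $t_1$ so that the total energy is $E$. Then $u(t_1)\to\infty$, and since $\log u(0)+1/u(0)\ge1$,

$$\frac\eta{u(t_1)}\le(1+O(\eta)+o(1))\,e^{-1-E/2}.\tag{14}$$

The total duration is $E/4+O_\eta(1)$, which is eventually at most $\delta$.

*3) A supersolution.* On $[0,1]$, let

$$w=2^{4/3}(1-z)(1+z)^{-1/3}(2-z)^{-2/3},\qquad g=\frac w{S(2-z)^2}.$$

Then $Sw'/w=-2/(2-z)$, and $w(y_*)=\eta(1+O(\eta))$. Moreover, $w\ge S$ and $g\ge z/(2-z)$. These two inequalities are equivalent to

$$\left(\tfrac{1+z}2\right)^2(2-z)\le1\qquad\text{and}\qquad z^3\left(\tfrac{1+z}2\right)^4(2-z)^5\le1,$$

and both follow from the AM–GM inequality.

Choose $C\ge0$ with $Sw''/(2w)\le C$. Put $k=(1+\eta)\Delta e^{Ct/\Delta}/u$ and $G=\varphi(kw)$. Since $k/\Delta\ge1/u$,

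$$\frac{\mathcal AG-G_t}{kwe^{-kw}}=-\frac{2(i-z)}{2-z}+\frac{Sw''}{2\Delta w}-\frac{2kg}\Delta-\frac{k'}k\le\frac2u\left(\frac z{2-z}-g\right)\le0.$$

So $H=\frac{1+\eta}2G$ is a supersolution.

*4) Comparison.* On $z\ge0$, the variable $S$ has equilibrium density proportional to $e^{-\Delta S}(1-S)^{-1/2}$, and the second factor is increasing. Hence $F(0,z)\le\varphi(\Delta S)/(2\varphi(\Delta))\le H(0,z)$ for large $\Delta$.

Since $i\ge0$, the function $\mu((z,1])$ is a supersolution, so $F(t,0)\le\frac12$. While $u\le4$, we have $H(t,0)\ge\frac12$ for large $\Delta$, and thus $F\le H$. Afterward $i\ge\frac32$, so $e^{-\Delta z}$ is a supersolution that equals $1$ at $z=0$. It follows that $F(t_1,z)\le H(t_1,z)+e^{-\Delta z}$.

Take $z=y_*$ and use (14), $t_1=o(\Delta)$ and the concavity of $\varphi$:

$$p\le\left(\tfrac12+O(\eta)+o(1)\right)\varphi\!\left(\Delta e^{-1-E/2}\right)+e^{-\Omega_\eta(\Delta)}.$$

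The last term is negligible because $E=o(\Delta)$. Let $\eta\to0$. ∎

## Appendix C: Proof of Proposition 7 and the Upper Bound in Theorem 4

### Proposition 7

Let $i=2$ and $\psi=(1-z)/(1+z)$. On $[-\frac12,1]$,

$$\mathcal A\psi=-2\psi\left[2-z-\frac1{\Delta(1+z)}\right]\le-\left(2-\frac1\Delta\right)\psi,$$

since the bracket is concave and the inequality holds at both endpoints. The function $e^{-\Delta(2z+1)}$ is a supersolution that equals $1$ at $z=-\frac12$. Also, $F(0,z)\le(1-z)/Z\le2\psi/Z$. Comparison gives

$$F(t,z)\le\frac2Ze^{-(2-1/\Delta)t}\psi+e^{-\Delta(2z+1)}.$$

Take $z=0$. ∎

### The Upper Bound in Theorem 4

If $L\le\Delta/2$, use (6) with $T=(L+\log(4/Z))/(2-1/\Delta)$. The energy is $4T=(2+o(1))L$, because $\log\Delta=o(L)$. Assume now that $L>\Delta/2$, and fix $\eta\le1/100$.

*1) The ramp.* Let $x(0)=0$ and $x'=2(a-1)$, where $a=\max\{2,x/(4\Delta)\}$. Apply the current $i=a(t)$ until $x=(1+10\eta)L$. The energy is $\Phi((1+10\eta)L)\le(1+10\eta)^2\Phi(L)$.

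Put $N=a\Delta$, $\theta=1-\eta$ and

$$U=\Delta(1+z)(2a+1-z),\qquad V=e^{\theta U}.$$

Then $U_z=2\Delta(a-z)$ and $0\le U\le U(1)=4N$. The generator $\mathcal L$ of (1) satisfies

$$\frac{\mathcal LV}V+2\theta(a-1)=-\theta\left[2\eta\Delta S(a-z)^2-2a(1-z)+3S\right].$$

If $1+z\ge4/(\eta N)$, the bracket is nonnegative, because $a-z\ge a/2$. Otherwise $U\le12/\eta$ and the bracket is at least $-4a$. Hence, for all $z$,

$$\mathcal LV\le-2\theta(a-1)V+4ae^{12/\eta}.$$

While $x\le8\Delta$, this gives $\mathbb EV\le e^{\theta(8\Delta-x)}+O_\eta(1)$. Afterward, $\partial_tV\le4\theta\Delta a'V=2\theta(a-1)V$, so $\frac d{dt}\mathbb EV\le4e^{12/\eta}x'$. In both stages,

$$\mathbb EV\le C_\eta(1+x)e^{\theta(4N-x)}.$$

We have $U(1-\eta)\ge4N-2\eta N$, and $N\le4x$ at the end of the ramp. By Markov's inequality, at that time

$$\Pr(z>1-\eta)\le C_\eta(1+x)e^{-(1-9\eta)x}=o(e^{-L}).$$

*2) The final pulse.* Put

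$$\beta=2+\operatorname{artanh}(1-\eta),\qquad r=\tfrac14e^{-2-2\beta},\qquad\tau=\frac{r^2\Delta}{4L}\le1.$$

Apply the current $\beta/\tau$ for time $\tau$. Noiseless trajectories satisfy $(\operatorname{artanh}y)'=y-i$, so those starting at or below $1-\eta$ end below $-\frac34$. By (13), a cell starting at or below $1-\eta$ ends in $z>0$ with probability at most $2e^{-2L}$.

The energy of this pulse is $\beta^2/\tau=O_\eta(L/\Delta)$, which is $o(\Phi(L))$ by (3). The total error probability is below $e^{-L}$ for large $L$. Let $\eta\to0$. ∎

## Appendix D: Proof of Lemmas 9–12

### Lemma 9

For $0\le z<1$,

$$\frac{\mathcal AS^q}{S^q}=-2qz(i-z)-\frac q\Delta+\frac{2q(q-1)z^2}{\Delta S}\ge-q\left(\Gamma(i)+\frac1\Delta\right).$$

So $cS^q\exp(-q\int_s^t(\Gamma+1/\Delta))$ is a subsolution. It vanishes at $z=1$ and has zero slope at $z=0$, so comparison applies. ∎

### Lemma 10

Let $P_0$ be the path law with no current. It is stationary and invariant under $z\mapsto-z$. The actual law has density $\exp(M-\langle M\rangle/2)$ with respect to $P_0$, where $\langle M\rangle=\Delta\int i^2S\,dt$ has mean $\sigma E$.

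Let $A=\{z_t>y\}$, so that $P_0(A)=m$. The reflection preserves $\langle M\rangle$ and maps $A$ to a disjoint event. Hence $\mathbb E_0[\langle M\rangle\mid A]\le\sigma E/(2m)$. By Cauchy–Schwarz, $\mathbb E_0[M\mid A]\ge-\sqrt{\sigma E/m}$. Jensen's inequality, conditionally on $A$, proves the lemma. ∎

### Lemma 11

Condition on the position at time $t$, and assume that it lies in the cap $\{z>y_\eta\}$. This cap has diameter at most $2\eta^2$.

Let $Q$ be the law of the diffusion with generator $\nabla^2/(2\Delta)$ and no drift. By the heat kernel bound, its density after time $\tau'$ is at least $(2\pi)^{-1}e^{-2\eta^2N}$ throughout the cap. The part of the cap above height $z\ge0$ has area at least $\pi(1-y_\eta)S$. Therefore

$$Q(z_{t+\tau'}>z)\ge\tfrac12(1-y_\eta)\,S\,e^{-2\eta^2N}.$$

The actual drift has squared norm at most $2(1+i^2)$. Apply (12) with $K=2\Delta\int_t^{t+\tau'}(1+i^2)$, and average over the starting position. ∎

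### Lemma 12

Throughout, $o(1)$ refers to $N\to\infty$ with $\eta$ fixed. Let $Q$ be the diffusion started at $z=-1$ with the same noise and drift $(a-z)\nabla z$. This is the reverse of the drift under the constant current $a$.

*1) The process $Q$ reaches the old pole quickly.* Put $\omega=1/(1+N(1+z))$. The generator of $Q$, applied to $\log(1+z+1/N)$, equals

$$(1-\omega)(1-z)(a-z)+\frac a2\omega^2(1-z)-\frac{1-\omega}{2\Delta}\ \ge\ \frac{3a}8(1-z)-\frac1{2\Delta}.$$

Here we used $a-z\ge a/2$ and $1-\omega+\omega^2\ge\frac34$. The function $\log(1+z+1/N)$ has oscillation $\log(1+2N)$. Integrating over $[0,\sqrt N/a]$, we find a deterministic time $\tau\le\sqrt N/a$ with

$$\mathbb E_Q(1-z_\tau)\le\frac83\left(\frac{\log(1+2N)}{\sqrt N}+\frac1{2N}\right)=o(1).$$

In particular, $Q(z_\tau>y_\eta)=1-o(1)$.

*2) The cost of following $Q$.* Let $P_s$ be the actual dynamics on $[s,s+\tau]$, started at $z=-1$. Then

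$$D(Q\|P_s)=\frac\Delta2\int_0^\tau\mathbb E_Q\left[S\,(a+i(s+r)-2z)^2\right]dr.$$

Since $2(a-z)\ge a$,

$$\frac{(a+i-2z)^2}2=(a-z)\left[2i-2z+\frac{(i-a)^2}{2(a-z)}\right]\le(a-z)\left[a+\frac{i^2}a-2z\right].$$

Put $\kappa(r)=\mathbb E_Q[S(a-z_r)]\ge0$. Itô's formula for $z$ and for $z^2$ gives

$$\int_0^\tau\kappa\le2+\frac\tau\Delta,$$

$$-2\Delta\int_0^\tau\mathbb E_Q[zS(a-z)]\,dr=\Delta\,\mathbb E_Q(1-z_\tau^2)+\int_0^\tau\mathbb E_Q(1-3z^2)\,dr\le o(N).$$

Hence

$$D(Q\|P_s)\le\Delta\int_0^\tau\kappa(r)\left(a+\frac{i(s+r)^2}a\right)dr+o(N).\tag{15}$$

The kernel $\kappa$ depends neither on $s$ nor on the waveform.

*3) Choice of the starting time.* Two solutions of (1) can be coupled to move together once they meet. So $z=-1$ is the least favorable starting point for the event $\{z_{s+\tau}>y_\eta\}$. By (11) and Lemma 11, for $z\in[0,1]$,

$$F(s+\tau+\tau',z)\ge S^{1+\eta}e^{-\Lambda(s)},$$

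where

$$\Lambda(s)=(1+o(1))D(Q\|P_s)+4\eta^2N+\frac{2\Delta}\eta\int_{s+\tau}^{s+\tau+\tau'}(1+i^2)+O_\eta(1).$$

Choose $s$ uniformly among the times with $[s,s+\tau+\tau']\subset I$. Since $\tau+\tau'=o(d)$, the mean of $i(s+r)^2$ is at most $(1+o(1))a^2$ for every $r\in[0,\tau+\tau']$. By (15), the mean of $D(Q\|P_s)$ is at most $(4+o(1))N$. The mean of $\Lambda(s)$ is therefore at most

$$\left(4+4\eta^2+\tfrac52\eta+o(1)\right)N\le(4+6\eta)N.$$

Some $s$ does at least as well as the mean. ∎

## Appendix E: Proof of Theorem 13

The constant $C$ may change from line to line. Let $n=\lfloor\sqrt E\rfloor+1$, and split $[T-1,T]$ into $n$ equal intervals. One of them, say $[t-1/n,t]$, has energy at most $\sqrt E$.

Put $f(x)=\Pr(X_T\in O\mid X_t=x)$. Then $\int_{\mathcal M}f=\int_O\varrho(T,\cdot)$, where $\varrho$ solves the forward equation from $\varrho(t,\cdot)\equiv1$. Let $v$ denote the total drift. The minimum principle and Cauchy–Schwarz give

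$$\varrho(T,\cdot)\ge\exp\left(-\int_t^T\|\operatorname{div}v\|_\infty\right)\ge e^{-C(1+\sqrt E)}.$$

Now condition on $X_{t-1/n}$, and let $Q$ be Brownian motion from that point. After time $1/n$ its density is at least $e^{-Cn}$ everywhere. Hence $\mathbb E_Qf(X_t)\ge e^{-C(1+\sqrt E)}$.

On $[t-1/n,t]$ we have $\int\|v\|_\infty^2\le C(1+\sqrt E)$. So (12) with $\eta=1$ gives $\mathbb Ef(X_t)\ge e^{-C(1+\sqrt E)}$, and the left side is $\Pr(X_T\in O)$. ∎
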